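\documentclass{amsart}

\usepackage{amsmath,amssymb,amsfonts}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\Err}{\mathcal E}

\begin{document}

\title[Sharp limits for subspace pruning]{Sharp limits on the stability
of linearized network outputs under subspace pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately the squared-loss training of a linearized
network, with fixed Jacobian $T$, can be reproduced on an $m$-dimensional
task space by $k\ge m-1$ freely chosen parameter directions. Among
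Jacobians with $\dim\ker T\ge k$, the worst-case error of the best choice,
uniformly over all times, is exactly $\sqrt{m/(k+1)}$. No spectral or
invariance assumption is needed. The same value holds over all bounded
Jacobians if the retained directions may be attenuated. Without
attenuation, the upper bound holds for all of them within a factor of $4$.
For an accuracy $\delta\le1/2$ and a horizon $\tau$ with
$\tau\|T\|^2\le e^L$, where $e^L\ge\max\{e,\log^2(1/\delta)\}$, we show that
the number of directions needed in the worst case has order
$mL\log(1+1/(\delta^2L))$. We also find the best coefficient of the capture
parameter in the finite-time pruning estimate of Jeong, Jorgensen, Kwon,
Song and Tian.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper concerns the price, measured in the outputs, of training a
linearized network in few parameter directions. Let $T:H\to K$ be the
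Jacobian, a bounded operator from a Hilbert space of parameters to a
Hilbert space of outputs. Gradient flow for the squared loss moves the
residual by $S(t)=e^{-tG}$, where $G=TT^*$. If only the range of an
orthogonal projection $P$ is trained, the residual moves by
$S_P(t)=e^{-tG_P}$, where $G_P=TPT^*$. For a task space $M\subseteq K$, the
quantity of interest is
\[
\Err_\tau(P):=\sup_{0\le t\le\tau}\|(S_P(t)-S(t))|_M\|.
\]

Jeong, Jorgensen, Kwon, Song and Tian \cite{JJKST} introduced this
task-local comparison. Let $N$ be the smallest closed $G$-invariant
subspace containing $M$. Under the task-capture condition
\begin{equation}\label{eq:capture}
\|(I-P)T^*u\|\le\epsilon\|T^*u\|,\qquad u\in N,
\end{equation}
with $\epsilon<1$, they prove \cite[Theorem 3.1]{JJKST} that
\begin{equation}\label{eq:source}
\Err_\tau(P)\le\epsilon\sqrt{\tau q}\,
\min\bigl\{\sqrt{\tau\lambda_N},\,1/\sqrt2\bigr\},
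\qquad q:=\|G-G_P\|,\quad\lambda_N:=\|G|_N\|.
\end{equation}
They also give estimates for Ces\`aro averages, for projections that change
from one time interval to the next, and for Euler steps.

There are two ways in which one might hope to improve \eqref{eq:source}.
The bound grows with the horizon, and one would like it not to. Its
hypothesis is also expensive. Condition \eqref{eq:capture} makes $P$
injective on $T^*N$, and $N$ can be all of $K$ even when $\dim M=1$. In that
case \eqref{eq:capture} requires $\rank P\ge\rank T$. We show that under
\eqref{eq:capture} the estimate can be improved very little. If instead one
fixes the rank and chooses $P$ well, then the horizon and the cyclic space
both disappear from the bound.

We recall some related work. The fixed-kernel model comes from
\cite{JGH,COB}, and tight conditions for its validity as an approximation
of nonlinear training are given in \cite{BL}. Training in random parameter
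subspaces is studied in \cite{AGZ,CECZC}, where the criterion is the final
performance and not the whole trajectory. The closest quantitative results
belong to model reduction. For a positive matrix with condition number
$\kappa$, a rational Krylov space with $\ell$ Zolotarev poles reproduces
$e^{-tG}v$ for all $t\ge0$ with error
$\exp(-\pi^2\ell/(2\log4\kappa))\|v\|$, up to a logarithmic factor; see
\cite{DKZ} and \cite[Corollary 3.15]{MR}. G\"uttel and Shao \cite{GS1,GS2}
obtain bounds that do not depend on the spectrum, on time windows with
$t_{\max}/t_{\min}$ bounded. These bounds degenerate as $\kappa$ or
$t_{\max}/t_{\min}$ grows, and their approximants are not required to have
the form $e^{-tTPT^*}$. In our main result both ratios are unrestricted.
Our rank lower bounds apply to every choice of subspace, however it is
adapted to $T$ and $M$.

There are four results. First, we find the best coefficient of $\epsilon$
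in \eqref{eq:source} for all positive $\tau$, $q$ and $\lambda_N$. For long
horizons, $1/\sqrt2$ can be replaced by $0.6381\ldots$ and by nothing
smaller. Second, and this is the main result, we prove that for
$1\le m\le k+1$,
\begin{equation}\label{eq:main}
\sup_{\substack{T:\ \dim\ker T\ge k\\ M:\ \dim M=m}}\ \
\inf_{\rank P\le k}\ \ \sup_{t\ge0}\
\bigl\|\bigl(e^{-tTPT^*}-e^{-tTT^*}\bigr)\big|_M\bigr\|
=\sqrt{\frac m{k+1}}.
\end{equation}
The kernel condition holds whenever the parameters outnumber the outputs by
$k$, and it can be dropped for the soft prunings of
\cite[Remark 3.2]{JJKST}. A single projection achieves the upper bound for
the flow, its Ces\`aro averages, and gradient descent with steps at most
$1/\|G\|$. The lower bound persists if the rank $k$ is divided among several
projections used one after another. Third, for an arbitrary bounded $T$,
some projection of rank at most $k$ has error at most $4\sqrt{m/(k+1)}$. We
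do not determine the best constant in this case. Fourth, we find, up to
absolute constants, the worst-case rank needed for accuracy $\delta\le1/2$
when $\tau\|G\|\le\theta$, provided
$\theta\ge\max\{e,\log^2(1/\delta)\}$. It interpolates between the order
$m\log\theta\,\log(1/\delta)$, familiar from rational approximation, and the
ceiling $m/\delta^2$.

As in \cite{JJKST}, $\ran P$ is an arbitrary subspace. Our upper bounds do
not produce coordinate masks, and the Jacobian is fixed throughout.

The upper bound in \eqref{eq:main} comes from approximating the spectral
family of $G$ from below, in the spectral order of Olson \cite{Ol}. We
extract a top singular direction whenever a threshold is reached and count
the extractions by a trace. This device is borrowed from matrix tracking
and online principal component analysis \cite{GPL,BGKL}; here the spectrum
of $G$ takes the place of the data stream. The passage to arbitrary
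Jacobians uses a smoothing argument of the kind that is standard for
parabolic Galerkin methods \cite{Th}.

\subsection{Organization}

Section~\ref{sec:setting} fixes notation. Section~\ref{sec:capture} treats
the task-capture estimate. Sections~\ref{sec:upper} and \ref{sec:lower}
prove the two halves of \eqref{eq:main}. Section~\ref{sec:general} removes
the kernel condition, and Section~\ref{sec:horizon} treats finite horizons.
The Appendix carries out the construction in a small example.

\section{Hard and soft pruning in the fixed-kernel model}
\label{sec:setting}

Hilbert spaces are real, $M\subseteq K$ is a closed subspace, and $P_M$ is
the orthogonal projection onto it. A \emph{soft pruning} is an operator $A$
on $H$ with $0\le A\le I$. A \emph{hard pruning} is an orthogonal
projection. We put $G_A:=TAT^*$ and $S_A(t):=e^{-tG_A}$, and define
$\Err_\tau(A)$ as before. We write $\Err_\infty(A)$ for the supremum over
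all $t\ge0$. Note that $0\le G_A\le G$ and $\rank G_A\le\rank A$. For a hard
pruning, Duhamel's formula reads
\begin{equation}\label{eq:duhamel}
(S_P(t)-S(t))v=\int_0^tS_P(t-s)\,T(I-P)T^*S(s)v\,ds .
\end{equation}

For $\lambda>0$, let $E(\lambda):=\mathbf 1_{[\lambda,\infty)}(G)$. This
family of projections is decreasing and strongly left-continuous. On the
union of their ranges, define the linear map $T^\dagger:=T^*G^{-1}$. Then
\begin{equation}\label{eq:dagger}
TT^\dagger u=u,\qquad\|T^\dagger u\|\le\lambda^{-1/2}\|u\|,
\qquad u\in\ran E(\lambda).
\end{equation}

The following lemma lets us construct prunings on the output side.

\begin{lem}\label{lem:realize}
Let $0\le B\le G$ have finite rank $r$. Then $B=G_A$ for a soft pruning $A$
of rank at most $r$. If $\dim\ker T\ge r$, then $A$ may be taken to be a
hard pruning.
\end{lem}

\begin{proof}
Write $B=YY^*$ with $Y:\R^r\to K$. Since $YY^*\le TT^*$, Douglas's lemma
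\cite{Do} gives a contraction $Z:\R^r\to(\ker T)^\perp$ with $Y=TZ$. Take
$A=ZZ^*$. If there is an isometry $J:\R^r\to\ker T$, then
$V:=Z+J(I-Z^*Z)^{1/2}$ is an isometry with $TV=Y$, and we may take $A=VV^*$.
\end{proof}

\section{The best coefficient under task capture}\label{sec:capture}

Let $x_*=1.2564\ldots$ be the positive root of $e^x=1+2x$. The function
$(1-e^{-x})/\sqrt x$ increases on $(0,x_*]$ and has its maximum
$0.6381\ldots$ at $x_*$. This number is familiar from the asymptotic
regularization of ill-posed problems.

\begin{thm}\label{thm:capture}
Let $\tau,q,\lambda_N\in(0,\infty)$, and set
$a:=\min\{\tau\lambda_N,x_*\}$. If \eqref{eq:capture} holds,
$\|G-G_P\|=q$ and $\|G|_N\|=\lambda_N$, then
\begin{equation}\label{eq:best}
\Err_\tau(P)\le\epsilon\sqrt{\tau q}\;\frac{1-e^{-a}}{\sqrt a}.
\end{equation}
For each fixed $(\tau,q,\lambda_N)$ there are examples with $H=K=\R^3$ in
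which the ratio of the two sides tends to $1$ as $\epsilon\downarrow0$.
\end{thm}

\begin{proof}
Let $v\in M$ be a unit vector, and let $\mu$ be its spectral measure for
$\tau G$. This is a probability measure on $[0,\tau\lambda_N]$. As in
\cite{JJKST}, combining \eqref{eq:duhamel}, \eqref{eq:capture} and
$\|T(I-P)\|=\sqrt q$ gives, for $t\le\tau$,
\begin{align*}
\|(S_P(t)-S(t))v\|
&\le\epsilon\sqrt q\int_0^\tau\|G^{1/2}S(s)v\|\,ds\\
&=\epsilon\sqrt{\tau q}\int_0^1
\Bigl(\int xe^{-2sx}\,d\mu(x)\Bigr)^{1/2}ds .
\end{align*}
By the Cauchy--Schwarz inequality with weight $e^{-as}$, the last integral
is at most
\[
\Bigl(\frac{1-e^{-a}}a\Bigr)^{1/2}\Bigl(\int g\,d\mu\Bigr)^{1/2},
\qquad g(x):=x\int_0^1e^{(a-2x)s}\,ds .
\]
Since $g(a)=1-e^{-a}$, it suffices to show that $g\le g(a)$ on
$[0,\tau\lambda_N]$.

The function
\[
(2x-a)\bigl(g(x)-g(a)\bigr)=x-xe^{a-2x}-(2x-a)g(a)
\]
has second derivative $4(1-x)e^{a-2x}$. By Rolle's theorem it has at most
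three real zeros, counted with multiplicity. Hence $g-g(a)$ has at most two.
Also,
\[
g(0)=0<g(a),\qquad g'(a)=\frac{(1+2a)e^{-a}-1}{a}.
\]
If $a=x_*$, then $a$ is a double zero and the only zero of $g-g(a)$, so
$g\le g(a)$ everywhere. If $a=\tau\lambda_N<x_*$, then $g'(a)>0$. In this
case $g-g(a)$ is negative at $0$ and just to the left of $a$. It therefore
has an even number of zeros in $(0,a)$, and so it has none. This proves
\eqref{eq:best}.

For the examples, let $\lambda:=a/\tau\le\lambda_N$. For small
$\epsilon>0$, put $\nu:=(q-\epsilon^2\lambda)/(1-\epsilon^2)>0$ and
\begin{gather*}
T=\diag\bigl(\sqrt\lambda,\sqrt\nu,\sqrt{\lambda_N}\bigr),\qquad
M=N=\spn\{e_1,e_3\},\\
I-P=ww^*,\qquad w=\bigl(\epsilon,\sqrt{1-\epsilon^2},0\bigr).
\end{gather*}
Then \eqref{eq:capture} holds, $\|G|_N\|=\lambda_N$, and
$\|G-G_P\|=\|Tw\|^2=q$. By \eqref{eq:duhamel},
\[
\epsilon^{-1}(S_P(\tau)-S(\tau))e_1
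=\sqrt\lambda\int_0^\tau e^{-s\lambda}S_P(\tau-s)Tw\,ds .
\]
As $\epsilon\downarrow0$, we have $Tw\to\sqrt q\,e_2$ and
$G_P\to\diag(\lambda,0,\lambda_N)$. The right-hand side therefore tends to
$\sqrt{\tau q}\,a^{-1/2}(1-e^{-a})e_2$.
\end{proof}

\begin{rem}
The bound \eqref{eq:best} is never less than $2(1-e^{-1/2})=0.786\ldots$
times the bound \eqref{eq:source}. Moreover, $\epsilon$ alone gives no
control for all time. Take the same matrices with $\epsilon$, $q$ and
$\lambda_N$ fixed, and let $\lambda$ vary. The kernel of $G_P$ is spanned by
$T^{-1}w$, so
\[
\lim_{t\to\infty}\|(S_P(t)-S(t))e_1\|
=\Bigl(1+\frac{\lambda(1-\epsilon^2)}{\epsilon^2\nu}\Bigr)^{-1/2},
\]
which tends to $1$ as $\lambda\downarrow0$.
\end{rem}

\section{An all-time estimate under a rank budget}\label{sec:upper}

We now drop \eqref{eq:capture}. In the rest of the paper $M$ has finite
dimension $m\ge1$, and $k\ge0$ is an integer.

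\begin{lem}\label{lem:thin}
Let $\delta:=\sqrt{m/(k+1)}$. There is an operator $B\ge0$ on $K$, of rank
at most $k$, whose spectral projections
$F(\lambda):=\mathbf 1_{[\lambda,\infty)}(B)$ satisfy
\begin{equation}\label{eq:thin}
F(\lambda)\le E(\lambda),\qquad
\|(E(\lambda)-F(\lambda))|_M\|\le\delta,\qquad\lambda>0 .
\end{equation}
\end{lem}

\begin{proof}
We move down the spectrum of $G$, starting with $\lambda_0:=\|G\|+1$ and
$\Pi_0:=0$. Suppose that we have chosen
$\lambda_0\ge\lambda_1\ge\dots\ge\lambda_j>0$ and orthonormal vectors
$u_i\in\ran E(\lambda_i)$, $1\le i\le j$. Let $\Pi_j$ be the projection onto
their span. For $0<\lambda\le\lambda_j$, the operator $E(\lambda)-\Pi_j$ is
a projection. Set
\[
\phi_j(\lambda):=\|(E(\lambda)-\Pi_j)P_M\|=\|P_M(E(\lambda)-\Pi_j)\|.
\]
Since $M$ is finite-dimensional, $\phi_j$ is left-continuous. When
$\phi_j(\lambda)>0$, it equals the maximum of $\|P_Mu\|$ over the unit
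vectors $u\in\ran(E(\lambda)-\Pi_j)$.

If $\phi_j\le\delta$ on $(0,\lambda_j]$, stop. Otherwise put
\[
\lambda_{j+1}:=\sup\{\lambda\in(0,\lambda_j]:\phi_j(\lambda)>\delta\}.
\]
Then $\phi_j\le\delta$ on the possibly empty interval
$(\lambda_{j+1},\lambda_j]$, and $\phi_j(\lambda_{j+1})\ge\delta$ by left
continuity. Choose a unit vector $u_{j+1}\in\ran(E(\lambda_{j+1})-\Pi_j)$
with $\|P_Mu_{j+1}\|\ge\delta$, and continue.

Suppose that the process reaches $j=k$ and does not stop there. Then
$\phi_k(\lambda)>\delta$ for some $\lambda$, so there is a unit vector $u$
orthogonal to $u_1,\dots,u_k$ with $\|P_Mu\|>\delta$. This gives
\[
m=\tr P_M\ge\|P_Mu\|^2+\sum_{i=1}^k\|P_Mu_i\|^2>(k+1)\delta^2=m,
\]
a contradiction. Hence the process stops at some $j=r\le k$.

Put $B:=\sum_{i=1}^r\lambda_iu_iu_i^*$ and $\lambda_{r+1}:=0$. For
$0\le j\le r$ and $\lambda\in(\lambda_{j+1},\lambda_j]$, we have
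$F(\lambda)=\Pi_j\le E(\lambda)$ and $\phi_j(\lambda)\le\delta$. For
$\lambda>\lambda_0$, both $E(\lambda)$ and $F(\lambda)$ vanish.
\end{proof}

\begin{thm}\label{thm:upper}
There is a soft pruning $A$ of rank at most $k$ such that, for every
$f\in C^1[0,\|G\|]$,
\begin{equation}\label{eq:bv}
\|(f(G_A)-f(G))|_M\|\le\sqrt{\frac m{k+1}}
\int_0^{\|G\|}|f'(\lambda)|\,d\lambda .
\end{equation}
In particular, $\Err_\infty(A)\le\sqrt{m/(k+1)}$. If $\dim\ker T\ge k$, then
$A$ may be taken to be a hard pruning.
\end{thm}

\begin{proof}
Take $B$ from Lemma~\ref{lem:thin}. The first part of \eqref{eq:thin} gives
$\|B\|\le\|G\|$. By the spectral theorem,
\begin{equation}\label{eq:layer}
(f(G)-f(B))v=\int_0^{\|G\|}f'(\lambda)\,(E(\lambda)-F(\lambda))v\,d\lambda,
\qquad v\in K.
\end{equation}
The choice $f(\lambda)=\lambda$ shows that $B\le G$. Hence
Lemma~\ref{lem:realize} provides a pruning $A$ of the required kind with
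$G_A=B$. Now \eqref{eq:bv} follows from \eqref{eq:layer} and
\eqref{eq:thin}. For $f(\lambda)=e^{-t\lambda}$, the integral in
\eqref{eq:bv} is at most $1$.
\end{proof}

\begin{cor}\label{cor:filters}
For the same $A$, every $t>0$, and all step sizes
$\eta_1,\dots,\eta_n\ge0$ with $\eta_j\|G\|\le1$, the operators
\[
\frac1t\int_0^t(S_A(s)-S(s))\,ds
\qquad\text{and}\qquad
\prod_{j=1}^n(I-\eta_jG_A)-\prod_{j=1}^n(I-\eta_jG)
\]
have norm at most $\sqrt{m/(k+1)}$ on $M$.
\end{cor}

\begin{proof}
The functions $(1-e^{-t\lambda})/(t\lambda)$ and $\prod_j(1-\eta_j\lambda)$
are nonincreasing on $[0,\|G\|]$, with values in $[0,1]$.
\end{proof}

\section{The matching lower bound}\label{sec:lower}

The extremal example has $k+1$ widely separated time scales, each equally
visible from $M$. A generator of rank $k$ must miss one of them. Since it
lies below $G$, it cannot remove the corresponding mode early, and so it
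removes that mode too late or never.

The argument also covers prunings that change in time, as in
\cite[Section 8]{JJKST}. A \emph{schedule} consists of times
$0=t_0<t_1<\dots<t_p=\infty$ and soft prunings $A_1,\dots,A_p$. Its
propagator $U(t)$ is the continuous solution of $U'=-G_{A_s}U$ on
$(t_{s-1},t_s)$ with $U(0)=I$. Its \emph{total rank} is $\sum_s\rank A_s$.

\begin{thm}\label{thm:lower}
Let $1\le m\le k+1$, let $R\ge2$ be an integer, and let $K=\R^{k+1}$. Let
$T$ be any Jacobian with
\[
G=\diag(\lambda_1,\dots,\lambda_{k+1}),\qquad\lambda_i=R^{-4i}.
\]
There is an $m$-dimensional subspace $M\subseteq K$ such that every schedule
of total rank at most $k$ satisfies
\begin{equation}\label{eq:lower}
\sup_{t\ge0}\|(U(t)-S(t))|_M\|\ge\sqrt{\frac m{k+1}}-\frac{2k+1}R .
\end{equation}
\end{thm}

\begin{proof}
Horn's theorem \cite{Ho} states that there is a real symmetric matrix with
prescribed eigenvalues and diagonal whenever the eigenvalues majorize the
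diagonal. Hence there is a projection of rank $m$ on $\R^{k+1}$ with
constant diagonal. Let $M$ be its range, so that
\[
\|P_Me_i\|^2=\frac m{k+1},\qquad1\le i\le k+1 .
\]

The $k+1$ intervals $(R^{-2}\lambda_i,R^2\lambda_i)$ are disjoint, and the
operators $G_{A_s}$ have at most $k$ nonzero eigenvalues in total. Fix an
index $i$ whose interval contains none of them, and let $t:=R/\lambda_i$.

Let $B$ be one of the $G_{A_s}$, and let $f:[0,1]\to[0,1]$ satisfy
$1-f(y)\le ty$. Each eigenvalue $y$ of $B$ satisfies either $ty\le1/R$ or
$y\ge R^2\lambda_i$. In both cases,
\[
(1-f(y))^2\le\frac1{R^2}+\frac y{R^2\lambda_i}.
\]
Since $\langle Be_i,e_i\rangle\le\langle Ge_i,e_i\rangle=\lambda_i$, we
obtain
\begin{equation}\label{eq:stuck}
\|f(B)e_i-e_i\|\le\sqrt2/R\le2/R .
\end{equation}

The operator $U(t)^*$ is a product of contractions $e^{-\Delta_sG_{A_s}}$
with $0\le\Delta_s\le t$, and at most $k$ of them differ from the identity.
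By \eqref{eq:stuck} and telescoping, $\|U(t)^*e_i-e_i\|\le2k/R$. On the
other hand, $\|S(t)e_i\|=e^{-R}\le1/R$. Therefore
\[
\|(U(t)-S(t))P_M\|\ge\|P_M(U(t)^*-S(t))e_i\|
\ge\|P_Me_i\|-\frac{2k+1}R . \qedhere
\]
\end{proof}

\begin{cor}\label{cor:minimax}
Let $1\le m\le k+1$. Then \eqref{eq:main} holds. It also holds with the
supremum taken over all bounded $T$ and the infimum over soft prunings of
rank at most $k$. In either setting, for $0<\delta<1$, the least rank that
guarantees $\Err_\infty\le\delta$ for all such $T$ and all $m$-dimensional
$M$ is exactly
\[
\lceil m/\delta^2\rceil-1 .
\]
\end{cor}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, apply
Theorem~\ref{thm:lower} with $p=1$, $H=K\oplus\R^k$ and
$T=(G^{1/2}\ \ 0)$, and let $R\to\infty$. A rank below $m$ never suffices:
when $G=I$, the kernel of $G_A$ then meets $M$ nontrivially, and
$\Err_\infty(A)\ge1$. Thus rank $k$ suffices precisely when
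$m/(k+1)\le\delta^2$.
\end{proof}

\begin{rem}\label{rem:filters}
In the proof, $t$ is an integer, and $\|G\|\le1$. For a single pruning, the
proof shows that $\|(f(G_A)-f(G))|_M\|\ge\sqrt{m/(k+1)}-3/R$ whenever
$f:[0,1]\to[0,1]$ satisfies $1-ty\le f(y)\le1/(ty)$. This applies to
\[
\frac{1-e^{-ty}}{ty},\qquad(1-y)^t,\qquad\frac1{1+ty}.
\]
In particular, both bounds in Corollary~\ref{cor:filters} are best possible.
\end{rem}

\section{Hard pruning without a kernel assumption}\label{sec:general}

In Lemma~\ref{lem:realize}, the kernel of $T$ serves to slow the retained
directions down to prescribed rates. If the kernel is too small, we simply
project onto those directions. The next lemma bounds the resulting error in
terms of the parameter path
\[
h(t):=\int_0^tT^*S(s)v\,ds,\qquad\text{for which}\qquad Th(t)=v-S(t)v .
\]

\begin{lem}\label{lem:galerkin}
Let $v\in K$ and $0<\tau<\infty$, and let $P$ be the projection onto a
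closed subspace $W\subseteq H$. Let $\rho\in C^1([0,\tau];H)$ satisfy
$\rho(0)=0$. Suppose that, for $0\le t\le\tau$, we have $h(t)-\rho(t)\in W$
and
\begin{equation}\label{eq:three}
\|T\rho(t)\|\le\alpha,\qquad t\|T\rho'(t)\|\le\beta,\qquad
\sqrt t\,\|\rho'(t)\|\le\gamma .
\end{equation}
Then, for $0\le t\le\tau$,
\[
\|(S_P(t)-S(t))v\|\le\alpha+\frac{\pi^2}{6e}\,\beta
+\frac{\pi}{\sqrt{2e}}\,\gamma .
\]
\end{lem}

\begin{proof}
We have $(I-P)T^*S(s)v=(I-P)h'(s)=(I-P)\rho'(s)$. Insert this in
\eqref{eq:duhamel}, write $T(I-P)\rho'=T\rho'-TP\rho'$, and integrate the
first term by parts. This gives
\begin{align*}
(S_P(t)-S(t))v
&=S_P(t)T\rho(t)+\int_0^tG_PS_P(t-s)\bigl(T\rho(t)-T\rho(s)\bigr)\,ds\\
&\quad-\int_0^tS_P(t-s)TP\rho'(s)\,ds .
\end{align*}
For $r>0$, the spectral theorem gives
\[
\|G_PS_P(r)\|\le\frac1{er},\qquad
\|S_P(r)TP\|^2=\|G_PS_P(2r)\|\le\frac1{2er}.
\]
Also, $\|T\rho(t)-T\rho(s)\|\le\beta\log(t/s)$. The result now follows from
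\[
\int_0^t\frac{\log(t/s)}{t-s}\,ds=\frac{\pi^2}6,\qquad
\int_0^t\frac{ds}{\sqrt{s(t-s)}}=\pi . \qedhere
\]
\end{proof}

\begin{thm}\label{thm:general}
For every bounded $T$ and every $m$-dimensional $M$, there is a hard pruning
$P$ of rank at most $k$ with
\[
\Err_\infty(P)\le4\sqrt{\frac m{k+1}} .
\]
\end{thm}

\begin{proof}
Take $\delta$, $B$ and $F$ from Lemma~\ref{lem:thin}, and let
$W:=T^\dagger\ran B$. Fix a unit vector $v\in M$. Then
\[
h(t)=\int_0^\infty te^{-t\lambda}\,T^\dagger E(\lambda)v\,d\lambda .
\]
Indeed, the integral converges by \eqref{eq:dagger}, both sides lie in
$(\ker T)^\perp$, and $T$ maps both to $v-S(t)v$. Put
\[
r_\lambda:=(E(\lambda)-F(\lambda))v,\qquad
\rho(t):=\int_0^\infty te^{-t\lambda}\,T^\dagger r_\lambda\,d\lambda .
\]
Then $h(t)-\rho(t)\in W$. By \eqref{eq:thin}, we have
$r_\lambda\in\ran E(\lambda)$ and $\|r_\lambda\|\le\delta$. Hence
$\|T^\dagger r_\lambda\|\le\delta\lambda^{-1/2}$, and $r_\lambda=0$ for
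$\lambda>\|G\|$. We may therefore differentiate under the integral sign, and
\eqref{eq:three} holds for all $t\ge0$ with
\begin{gather*}
\alpha=\delta,\qquad
\beta=\delta\int_0^\infty|1-x|e^{-x}\,dx=\frac{2\delta}e,\\
\gamma=\delta\int_0^\infty|1-x|e^{-x}x^{-1/2}\,dx
\le\frac{\sqrt{3\pi}}2\,\delta .
\end{gather*}
The last bound is the Cauchy--Schwarz inequality for the measure
$e^{-x}x^{-1/2}dx$. Lemma~\ref{lem:galerkin} now bounds the error by
$(1+0.45+2.07)\delta<4\delta$.
\end{proof}

\begin{rem}
We do not know whether $4$ can be replaced by $1$. It can if the semigroup
is replaced by its Abel averages $(I+tG)^{-1}$. Take $A$ from
Theorem~\ref{thm:upper}, and let $P$ project onto $\ran A$, so that
$G_A\le G_P\le G$. Then $D:=(I+tG_P)^{-1}-(I+tG)^{-1}$ satisfies
$0\le D\le I$. For a unit vector $v\in M$, operator monotonicity of the
inverse and \eqref{eq:layer} give
\[
\|Dv\|^2\le\langle Dv,v\rangle
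\le\int_0^\infty\frac{t\,\|r_\lambda\|^2}{(1+t\lambda)^2}\,d\lambda
\le\frac m{k+1}.
\]
By Remark~\ref{rem:filters}, this is best possible.
\end{rem}

\section{The rank needed on a finite horizon}\label{sec:horizon}

The example in Theorem~\ref{thm:lower} uses very long times. We now
determine how much is gained by stopping earlier. Let
$\mathcal K(m,\delta,\theta)$ be the least $k$ with the following property:
whenever $\dim M=m$ and $0<\tau<\infty$ satisfies $\tau\|G\|\le\theta$, some
hard pruning $P$ of rank at most $k$ has $\Err_\tau(P)\le\delta$. No
condition is imposed on $\ker T$.

\begin{thm}\label{thm:horizon}
There are absolute constants $c,C>0$ such that the following holds. Let
$m\ge1$, $0<\delta\le1/2$ and $\theta\ge\max\{e,\log^2(1/\delta)\}$, and set
\[
L:=\log\theta,\qquad\Phi:=L\log\Bigl(1+\frac1{\delta^2L}\Bigr).
\]
Then
\[
c\,m\,\Phi\le\mathcal K(m,\delta,\theta)\le C\,m\,\Phi .
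\]
\end{thm}

Thus the required rank reaches its final order $m/\delta^2$ when
$\log\theta$ is of order $\delta^{-2}$. We prove the two inequalities in
turn.

\subsection{The upper bound}

If $\delta^2L\ge1$, then $\Phi\ge\delta^{-2}\log2$, and
Theorem~\ref{thm:general} gives $\mathcal K\le16m/\delta^2$. We may
therefore assume that $\delta^2L<1$. Let $\eta:=\delta/C_0$, where
$C_0\ge1$ is an absolute constant fixed below. Put
\[
J:=\lceil\log_2\theta\rceil,\qquad d:=1+\lceil\log_2(1/\eta)\rceil,
\qquad b_j:=2^j/\tau .
\]
The projections $D_0:=\mathbf 1_{[0,b_0]}(G)$ and
$D_j:=\mathbf 1_{(b_{j-1},b_j]}(G)$, $1\le j\le J$, sum to $I$. For $j\ge1$,
let $X_j:=(I-G/b_j)D_j$, so that $\|X_j\|\le1/2$. Choose an orthonormal
basis $\xi_{j1},\dots,\xi_{jm}$ of $M$ consisting of eigenvectors of
$P_MD_jP_M$, with eigenvalues $\sigma_{ji}^2$. Then
$\sum_{j,i}\sigma_{ji}^2\le m$. For $p\ge1$, let
\[
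M_{jp}:=\spn\{\xi_{ji}:\sigma_{ji}^2>2^p\eta^2\}.
\]
We take $P$ to be the projection onto
\[
W:=\sum_{p=0}^{d-1}T^*G^pD_0M+\sum_{j=1}^JT^\dagger D_jM
+\sum_{j=1}^J\sum_{p\ge1}T^\dagger X_j^pM_{jp}.
\]

We first estimate the error. Fix a unit vector $v\in M$. Let $v_{jp}$ be its
component orthogonal to $M_{jp}$, and put $z_{jp}:=X_j^pv_{jp}$. Since
$\|D_jv_{jp}\|\le2^{p/2}\eta$, we have
\begin{equation}\label{eq:z}
\|z_{jp}\|\le2^{-p/2}\eta,\qquad
\|T^\dagger z_{jp}\|\le(2/b_j)^{1/2}\,2^{-p/2}\eta .
\end{equation}
Let $c_p(x):=e^{-x}x^p/p!$. For $j\ge1$, we have
$S(t)D_j=e^{-tb_j}e^{tb_jX_j}D_j$. Hence the contribution of $D_jv$ to
$h(t)$ is
\[
T^\dagger(I-S(t))D_jv
=(1-e^{-tb_j})T^\dagger D_jv-\sum_{p\ge1}c_p(tb_j)\,T^\dagger X_j^pv .
\]
It follows that $h(t)-\sum_{j=0}^J\rho_j(t)\in W$, where
\begin{align*}
\rho_0(t)&:=\int_0^tT^*\Bigl(S(s)-\sum_{p=0}^{d-1}\frac{(-sG)^p}{p!}\Bigr)
D_0v\,ds,\\
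\rho_j(t)&:=-\sum_{p\ge1}c_p(tb_j)\,T^\dagger z_{jp},\qquad1\le j\le J.
\end{align*}

For $s\le\tau$, the Taylor remainder in $\rho_0$ has norm at most
$1/d!\le\eta$ on $\ran D_0$. Since $\|T^*D_0\|^2=\|GD_0\|\le1/\tau$, the
function $\rho_0$ satisfies \eqref{eq:three} with
$\alpha=\beta=\gamma=\eta$. For the other terms, note that
$c_p'=c_{p-1}-c_p$ and $1-2^{-1/2}>1/4$. These give, for $x\ge0$,
\[
\sum_{p\ge1}2^{-p/2}c_p(x)\le xe^{-x/4},\qquad
\sum_{p\ge1}2^{-p/2}|c_p'(x)|\le2e^{-x/4}.
\]
With $x_j:=tb_j$, we conclude from \eqref{eq:z} that
\[
\|T\rho_j(t)\|+t\|T\rho_j'(t)\|+\sqrt t\,\|\rho_j'(t)\|
\le3\eta\,(x_j+\sqrt{x_j})\,e^{-x_j/4}.
\]
The $x_j$ form a geometric progression of ratio $2$. The sum of these bounds
over $j$ is therefore at most an absolute constant times $\eta$. By
Lemma~\ref{lem:galerkin}, $\Err_\tau(P)$ is at most an absolute constant
times $\eta$. We take $C_0$ to be that constant, and obtain
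$\Err_\tau(P)\le\delta$.

It remains to count dimensions. The vector $\xi_{ji}$ belongs to $M_{jp}$
for at most $\log_2(1+\sigma_{ji}^2/\eta^2)$ values of $p$. By concavity of
the logarithm,
\[
\dim W\le md+mJ+mJ\log_2\Bigl(1+\frac1{J\eta^2}\Bigr).
\]
We have $L\le J\le3L$. Also, $\Phi\ge L\log2$ because $\delta^2L<1$, and
$\Phi\ge\log(1+\delta^{-2})$ because $L\ge1$. Hence each of the three terms
is at most an absolute constant times $m\Phi$. \qed

\subsection{The lower bound}

Let $k:=\mathcal K(m,\delta,\theta)$ and $\tau:=\theta$. First, $k\ge m$.
Otherwise, for $T=I$ on $M=K=\R^m$, every $G_P$ of rank at most $k$ has a
nontrivial kernel, and the error is at least $1-e^{-\theta}>\delta$. Put
\[
n:=\lceil2k/m\rceil\le3k/m,\qquad\omega:=\min\{1,L/(2n)\},\qquad
\lambda_j:=e^{-j\omega}\quad(1\le j\le n).
\]
On $H=K=\R^n\otimes\R^m$, take
\[
G=\diag(\lambda_1,\dots,\lambda_n)\otimes I,\qquad T=G^{1/2},\qquad
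M=\{(1,\dots,1)\otimes x:x\in\R^m\}.
\]
Then $\tau\|G\|\le\theta$. Moreover,
$\tau\lambda_n\ge\sqrt\theta\ge\log(1/\delta)$, so
$\|S(t)-S(\tau)\|\le\delta$ for $t\ge\tau$.

By the definition of $k$, there is a $P$ of rank at most $k$ with
$\Err_\tau(P)\le\delta$. Let $\Pi$ be the projection onto $\ker G_P$. Its
rank is at least $mn-k\ge mn/2$, and $\Pi(I-S_P(t))=0$. Therefore
\begin{equation}\label{eq:width}
\|\Pi(I-S(t))|_M\|\le2\delta,\qquad t\ge0 .
\end{equation}
For $s,\lambda>0$, we have
\[
\frac{s\lambda}{(s+\lambda)^2}
=\int_0^\infty s(st-1)e^{-st}\,(1-e^{-t\lambda})\,dt,
\]
and the weight $s(st-1)e^{-st}$ has $L^1$-norm $2/e<1$. Thus
\eqref{eq:width} gives $\|\Pi\,sG(s+G)^{-2}|_M\|\le2\delta$. Apply this with
$s=\lambda_1,\dots,\lambda_n$ to the $m$ unit vectors
$n^{-1/2}(1,\dots,1)\otimes e_r$, and sum the squares. In terms of the
$n\times n$ matrix $Y_{jl}:=\lambda_j\lambda_l/(\lambda_j+\lambda_l)^2$, the
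result is
\begin{equation}\label{eq:hs}
\|\Pi(Y\otimes I)\|_{\mathrm{HS}}^2\le4\delta^2mn^2 .
\end{equation}

We next bound $Y$ from below. We have $Y_{jl}=\psi((j-l)\omega)$, where
$\psi(x)=1/(4\cosh^2(x/2))$ is the logistic density. Its Fourier transform
is $\pi\xi/\sinh(\pi\xi)$, which is at least $e^{-\pi|\xi|}$. So for
$z\in\R^n$,
\[
\langle Yz,z\rangle
\ge\frac1{2\pi}\int_{-\pi/\omega}^{\pi/\omega}e^{-\pi|\xi|}
\Bigl|\sum_{j=1}^nz_je^{\mathrm ij\omega\xi}\Bigr|^2d\xi
\ge\frac{e^{-\pi^2/\omega}}\omega\,\|z\|^2 .
\]
Since $1\le1/\omega\le1+2n/L$, it follows that $Y\ge e^{-\pi^2(1+2n/L)}I$.
The left-hand side of \eqref{eq:hs} is therefore at least
$\frac{mn}2e^{-2\pi^2(1+2n/L)}$. With $y:=n/L$ and
$C_1:=8e^{2\pi^2}+4\pi^2$, we obtain
\[
\frac1{\delta^2L}\le8e^{2\pi^2}\,y\,e^{4\pi^2y}\le e^{C_1y}-1 .
\]
Hence $\Phi\le C_1n\le3C_1k/m$. This completes the proof of
Theorem~\ref{thm:horizon}. \qed

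\begin{rem}
The lower bound uses only the rank of the pruned generator. Therefore
Theorem~\ref{thm:horizon} remains true if soft prunings are allowed in the
definition of $\mathcal K$.
\end{rem}

\appendix

\section{A worked example}

Let $H=\R^4$, $K=\R^3$, and
\[
T=\begin{pmatrix}6&0&0&0\\0&2&0&0\\0&0&1&0\end{pmatrix}.
\]
Then $G=\diag(36,4,1)$, which is the kernel used in the appendix of
\cite{JJKST}. Let $M$ be spanned by $v=(1,1,1)/\sqrt3$. Its cyclic space is
all of $K$, so \eqref{eq:capture} requires rank at least $3$.

We run the construction of Lemma~\ref{lem:thin} with $k=1$ and
$\delta=1/\sqrt2$. The function $\phi_0$ equals $1/\sqrt3$ on $(4,36]$ and
$\sqrt{2/3}$ on $(1,4]$. Thus $\lambda_1=4$, and we may take
$u_1=(1,1,0)/\sqrt2$. Since $\phi_1\le1/\sqrt3$, the process stops with
$B=4u_1u_1^*$. Lemma~\ref{lem:realize} then gives the projection
\[
P=ww^*,\qquad w=\Bigl(\frac{\sqrt2}6,\frac{\sqrt2}2,0,\frac23\Bigr),
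\]
for which $Tw=2u_1$ and $G_P=B$. The error is
\[
(S_P(t)-S(t))v=\frac1{\sqrt3}\bigl(e^{-4t}-e^{-36t},\ 0,\ 1-e^{-t}\bigr).
\]
By \eqref{eq:layer}, its norm never exceeds $1/\sqrt3$, and it tends to this
value as $t\to\infty$. Hence $\Err_\infty(P)=1/\sqrt3$. By comparison,
retaining any one singular direction of $T$ gives an error of at least
$\sqrt{2/3}$, which exceeds the general bound $1/\sqrt2$. Retained
directions must therefore, in general, combine different spectral modes.

\end{document}
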